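\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\msg}{\mathsf{m}}
\newcommand{\sE}{\mathsf{E}}
\newcommand{\El}{\underline{\mathsf{E}}}
\newcommand{\Eu}{\overline{\mathsf{E}}}
\newcommand{\Esp}{\mathsf{E}_{\mathrm{sp}}}
\newcommand{\Er}{\mathsf{E}_{\mathrm{r}}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\rmd}{\mathrm{d}}
\allowdisplaybreaks

\begin{document}

\title{A Linear Moderate Deviations Law for Fixed-Length Feedback Codes under an Expected Cost Constraint}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
At a rate $\rho$ below the capacity of a discrete memoryless channel (DMC), the error exponent of fixed-length codes is typically of order $\rho^2$, whereas variable-length feedback codes attain order $\rho$. We show that a random length is not needed when the input is limited in expected cost. Consider any DMC with full feedback, and any cost budget that reduces the capacity, exceeds the smallest letter cost, and differs from every letter cost. Then codes of fixed length $n$ attain error probability at most $n^{O(1)}\exp(-\theta n\rho)$ for some $\theta>0$. For backoffs $\rho_n\to0$ with $n\rho_n/\ln n\to\infty$, we bound the optimal constant on both sides using an integral transform of the unconstrained feedback reliability function. The bounds meet in a single-letter formula for channels with positive zero-error capacity and for erasure channels. For these two classes we also determine the tradeoff between rate, error exponent and cost at all rates. For the binary symmetric channel with Hamming cost and a sufficiently small budget $\Gamma$, the optimal constant is Berlekamp's zero-rate exponent divided by $C(\Gamma)-\Gamma C'(\Gamma)$, where $C(\cdot)$ is the capacity-cost function.
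\end{abstract}

\section{Introduction}
Feedback leaves the capacity $C$ of a discrete memoryless channel (DMC) unchanged, but it can change how quickly reliability is lost as the rate approaches $C$. For codes of fixed length $n$ and rate $C-\rho_n$, with $\rho_n\to0$ slowly, the best error probability is typically $\exp(-\Theta(n\rho_n^2))$. Truong and Tan~\cite{TT} proved that it becomes $\exp(-\Theta(n\rho_n))$ for feedback codes whose length is random with mean $n$. A random length, however, cannot be used under a hard deadline. This paper shows that the linear law is available at a deterministic length when the transmitter is limited in its expected cost, such as its average energy. We also study the optimal constant in this law and determine it for several classes of channels.

\subsection{Related Works}
Burnashev~\cite{Bur76} found the reliability function $B(1-R/C)$ of variable-length feedback codes, where $B$ is the largest relative entropy between two rows of the channel matrix. The corresponding moderate deviations constant is $B/C$~\cite{TT}. Yavas~\cite{Yavas} recently extended this result to all vanishing backoffs with $n\rho_n/\ln n\to\infty$ and determined the second-order term at fixed error probability. Nakibo\u{g}lu and Gallager~\cite{NG} determined the variable-length reliability function under an expected cost constraint.

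For fixed-length codes without feedback and dispersion $V>0$, the exponent is asymptotic to $\rho_n^2/(2V)$ when $\rho_n\to0$ and $\sqrt n\rho_n\to\infty$~\cite{AW,PV}. Altu\u{g}, Poor and Verd\'u~\cite{APV} gave conditions under which feedback does not change this constant. Moreover, without a cost constraint, fixed-length feedback codes obey the sphere-packing bound on every DMC~\cite{Nak19}. An expected cost constraint alone does not escape sphere packing either. If there is no feedback and the budget is $\Gamma$ per letter, a fraction at least $1/(n\Gamma+1)$ of the codewords cost at most $n\Gamma+1$, and the cost-constrained sphere-packing bound applies to them.

The combination of feedback and an expected cost constraint has been studied mainly for the Gaussian channel. There the error probability decays faster than exponentially~\cite{SK,GN}, and there is no rate penalty of order $1/\sqrt n$~\cite{TFT}. These results rely on unbounded inputs, which a DMC does not have. The closest work on DMCs is that of Mahmood and Wagner~\cite{MW1,MW2}, who constrain the mean and the variance of the cost. They show that feedback improves the coefficient of $\sqrt n$ at fixed error probability, by adapting the input distribution to the observed noise as in~\cite{WSA}. We know of no earlier result giving fixed-length codes an exponent linear in the backoff on a DMC of positive dispersion.

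\subsection{Main Contributions}
The mechanism can be described informally as follows. The noise is worse than usual by a fraction $\delta$ with probability $\exp(-\Theta(n\delta^2))$. An ordinary code then loses $\Theta(n\delta)$ nats, which gives the quadratic law. An encoder with feedback can spend more when the noise is bad and less when it is good. This cancels the first-order loss and leaves the mean cost almost unchanged. The remaining loss of $O(n\delta^2)$ nats has the same order as the exponent of the event that causes it.

We call a budget \emph{regular} if it reduces the capacity, exceeds the smallest letter cost, and differs from every letter cost. Our results are as follows.
\begin{enumerate}
\item For every DMC and every regular budget, fixed-length feedback codes attain error probability at most $n^{O(1)}\exp(-\theta n\rho)$ at backoff $\rho$ (Theorem~\ref{thm:linear}).
\item For regular budgets and $\rho_n\to0$ with $n\rho_n/\ln n\to\infty$, we bound the optimal constant on both sides in terms of the unconstrained reliability function (Theorem~\ref{thm:const}). We obtain the constant exactly for channels with positive zero-error capacity, for erasure channels, and for the binary symmetric channel (BSC) with Hamming cost and a small budget.
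\item For the first two of these classes, we characterize all achievable triples of rate, error exponent and expected cost (Theorem~\ref{thm:all}).
\end{enumerate}
We do not determine the exact constant for a general DMC.

The proofs borrow several ideas. Random codes generated by a feedback controller are used in~\cite{WSA,MW1}. Rare and expensive retransmissions are familiar from the Gaussian channel~\cite{GN}. Signalling an earlier error by a special codeword is due to Kudryashov~\cite{Kud}; see also~\cite{BNZ}. The converse uses the list decoding argument of Shannon, Gallager and Berlekamp~\cite{SGB}. The function $\psi$ in \eqref{eq:Lambda} is a form of the tangent construction behind Sahai's uncertainty-focusing bound~\cite{Sahai}.

\subsection{Notational Conventions}
Logarithms are natural, $x^+=\max\{x,0\}$, $1/0=\infty$ and $1/\infty=0$. We write $Y^t=(Y_1,\dots,Y_t)$. For a channel $W$, the row $W(\cdot|x)$ is $W_x$, the output distribution induced by $P$ is $PW$, and the mutual information is $I(P,W)$. The binary entropy and divergence are $h(\cdot)$ and $d(\cdot\|\cdot)$. For a nonnegative vector $v$ and $\alpha>0$, let $\|v\|_\alpha=(\sum_jv_j^\alpha)^{1/\alpha}$.

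\subsection{Organization of the Paper}
Section~\ref{sec:main} defines the problem and states the three theorems. Section~\ref{sec:ach} constructs the codes, and Section~\ref{sec:conv} proves the converses. The lemmas are proved in the appendices.

\section{Problem Definition and Main Results}\label{sec:main}
Let $W$ be a DMC with finite alphabets $\mathcal X,\mathcal Y$ and unconstrained capacity $\bar C>0$. We assume that every output is reachable from some input. The cost function $c$ on $\mathcal X$ has minimum $0$ and maximum $c_{\max}$. A letter of cost $0$ is called free.

\begin{definition}
An $(n,R,\Gamma)$ feedback code consists of
\begin{itemize}
\item a message $\msg$, uniform on $\{1,\dots,M\}$ with $M\ge e^{nR}$;
\item deterministic encoders $X_t=f_t(\msg,Y^{t-1})$, $1\le t\le n$, satisfying
\begin{equation}
\bbE\sum_{t=1}^nc(X_t)\le n\Gamma,\label{eq:cost}
\end{equation}
where the expectation is over the message and the noise;
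\item a decoder that maps $Y^n$ to an estimate $\hat\msg$.
\end{itemize}
The smallest value of $\bbP(\hat\msg\ne\msg)$ over such codes is $\eps^*(n,R,\Gamma)$. When \eqref{eq:cost} is dropped, it is $\eps^*(n,R)$.
\end{definition}

\begin{definition}
The capacity-cost function and its inverse are
\begin{equation}
C(\Gamma)=\max_{P:\,\bbE_Pc\le\Gamma}I(P,W),\qquad
\gamma(r)=\min_{P:\,I(P,W)\ge r}\bbE_Pc,\quad 0\le r\le\bar C .
\end{equation}
A budget $\Gamma>0$ is \emph{regular} if $C(\Gamma)<\bar C$ and $\Gamma\ne c(x)$ for all $x\in\mathcal X$.
\end{definition}

Fix a regular $\Gamma$ and write $C=C(\Gamma)$. Let $P^*$ attain $C$ and put $Q^*=P^*W$. The constraint is active, so $\bbE_{P^*}c=\Gamma$, and regularity gives $\Var_{P^*}(c)>0$. Every supergradient $\lambda$ of the concave function $C(\cdot)$ at $\Gamma$ is positive and satisfies the Kuhn--Tucker conditions
\begin{equation}
D(W_x\|Q^*)\le C+\lambda(c(x)-\Gamma),\quad\text{with equality if }P^*(x)>0.\label{eq:kkt}
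\end{equation}
Two letters of different cost in the support of $P^*$ determine $\lambda$. Hence $\lambda=C'(\Gamma)$ exists, and $\gamma'(C)=1/\lambda$. Put
\begin{equation}
g=C-\lambda\Gamma .
\end{equation}
The function $\gamma$ is convex, continuous and nondecreasing. Let $\nu(\rmd s)=\lambda\,\rmd\gamma'(s)$ be the associated Stieltjes measure on $(0,C)$, which has mass at most one. Taylor's formula at $C$ gives
\begin{equation}
\phi(r):=g+\lambda\gamma(r)-r\ \ge\ \int(s-r)^+\,\nu(\rmd s),\quad\text{with equality if }r\le C.\label{eq:phi}
\end{equation}
In particular, $g=\int s\,\nu(\rmd s)\ge0$.

\begin{definition}
Let $\{\rho_n\}$ be a positive sequence with
\begin{equation}
\rho_n\to0,\qquad n\rho_n/\ln n\to\infty.\label{eq:rho}
\end{equation}
The lower and upper \emph{moderate deviations constants} $E^*_-$ and $E^*_+$ are the limit inferior and the limit superior of
\begin{equation}
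\frac{-\ln\eps^*(n,C-\rho_n,\Gamma)}{n\rho_n}.
\end{equation}
When they agree, their common value is $E^*$.
\end{definition}

\begin{definition}
For $0<R<\bar C$, let $\El(R)$ and $\Eu(R)$ be the limit inferior and the limit superior of $-\frac1n\ln\eps^*(n,R)$. For a nonincreasing function $\sE:(0,\bar C)\to(0,\infty]$, set $\psi_{\sE}(0)=0$ and
\begin{equation}
\psi_{\sE}(r)=\sup_{0<R\le r}\frac{r-R}{\sE(R)},\qquad
\Lambda(\sE)=\int\psi_{\sE}\,\rmd\nu=\lambda\int_{(0,C)}\psi_{\sE}(r)\,\rmd\gamma'(r).\label{eq:Lambda}
\end{equation}
Finally, let
\begin{equation}
J=\inf_{P}\max_{x}D(PW\|W_x),
\end{equation}
where $P$ ranges over the input distributions of full support.
\end{definition}

Note that $J>0$, and that $J=\infty$ exactly when $W$ has a zero entry. Let $\Er$ be the random coding exponent of $W$ without a cost constraint. The corresponding sphere-packing exponent is
\[
\Esp(R)=\max_P\min_{V:\,I(P,V)\le R}D(V\|W|P)=\sup_{\varrho\ge0}\,[E_0(\varrho)-\varrho R],
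\]
where $E_0$ is Gallager's function maximized over the input distribution. We use four known facts.
\begin{itemize}
\item[(F1)] $\El\ge\Er>0$ on $(0,\bar C)$~\cite{Gal}.
\item[(F2)] $\Eu\le\Esp$ on $(0,\bar C)$, except possibly at the rate $R_\infty$ below which $\Esp$ is infinite~\cite{Nak19}.
\item[(F3)] $\El\ge\Esp$ if $W$ has positive zero-error capacity, that is, two inputs with disjoint output supports. Indeed, list size $L$ attains the exponent $\max_{0\le\varrho\le L}[E_0(\varrho)-\varrho R]$~\cite[Problem 5.20]{Gal}. The encoder knows the list and sends the position of the message in $\lceil\log_2L\rceil$ error-free uses. The inequality also holds for erasure channels of any input size, by repeating each symbol until it is received.
\item[(F4)] For the BSC with crossover probability $p\in(0,\frac12)$ and $q=1-p$, all $R\in(0,\bar C)$ satisfy~\cite{Ber,Bur22}
\begin{equation}
\Eu(R)\le F:=-\ln\big(p^{1/3}q^{2/3}+p^{2/3}q^{1/3}\big).
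\end{equation}
\end{itemize}
The exceptional rate in (F2) is harmless. For nonincreasing $\sE$, omitting one value of $R$ does not change the supremum in \eqref{eq:Lambda}.

\begin{theorem}\label{thm:linear}
For every DMC and every regular $\Gamma$, there are constants $\theta>0$ and $K_0<\infty$ such that
\begin{equation}
\eps^*(n,C-\rho,\Gamma)\le n^{K_0}e^{-\theta n\rho}\qquad\text{for all }n\ge2\text{ and }0\le\rho\le C.
\end{equation}
\end{theorem}

\begin{theorem}\label{thm:const}
Let $\Gamma$ be regular and let $\{\rho_n\}$ satisfy \eqref{eq:rho}.
\begin{enumerate}
\item[(a)] For every DMC,
\begin{equation}
\frac1{\Lambda(\El)+g/J}\le E^*_-\le E^*_+\le\frac1{\Lambda(\Eu)}.\label{eq:sandwich}
\end{equation}
\item[(b)] If $W$ has positive zero-error capacity or is an erasure channel, then
\begin{equation}
E^*=\frac1{\Lambda(\Esp)}.
\end{equation}
\item[(c)] Let $W$ be the BSC with $p\in(0,\frac12)$, $c(0)=0$ and $c(1)=1$. Put
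\begin{equation}
\kappa=\ln\frac qp,\qquad\alpha=\frac{\tanh(\kappa/6)}{14\kappa}.\label{eq:alpha}
\end{equation}
If $C(\Gamma)\le\alpha F$, then
\begin{equation}
E^*=\frac{F}{C(\Gamma)-\Gamma C'(\Gamma)}=\frac{F}{d\big(p\,\|\,p+(1-2p)\Gamma\big)}.\label{eq:bsc}
\end{equation}
\end{enumerate}
\end{theorem}

To treat all rates, call a triple $(R,E,\Gamma)$ of positive numbers \emph{achievable} if, for every $\delta>0$, we have $\eps^*(n,R-\delta,\Gamma+\delta)\le e^{-n(E-\delta)}$ for all large $n$. A \emph{schedule} is a nondecreasing $\bar C$-Lipschitz function $k$, defined on an interval starting at $0$, with $k(0)=0$. The value $k(m)$ represents the information still unsent when time $m$ remains.

\begin{theorem}\label{thm:all}
Let $W$ have positive zero-error capacity or be an erasure channel. A triple $(R,E,\Gamma)$ of positive numbers is achievable if and only if some schedule $k$ on $[0,1]$ satisfies
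\begin{equation}
k(1)\ge R,\qquad\int_0^1\gamma(k'(m))\,\rmd m\le\Gamma,\qquad
m\,\Esp(R')\ge E\ \text{ whenever }0<mR'<k(m).\label{eq:all}
\end{equation}
\end{theorem}

\begin{remark}
We record some consequences and limitations.
\begin{itemize}
\item By Theorem~\ref{thm:linear}, any polynomially small error probability is attained at rate $C-O(n^{-1}\ln n)$. There is no backoff of order $n^{-1/2}$.
\item Taking every row of $V$ equal to $PW$ shows that $\Esp\le J$. Hence $\psi_{\Eu}(r)\ge r/J$ and $\Lambda(\El)\ge\Lambda(\Eu)\ge g/J$. Under the hypotheses of Theorem~\ref{thm:const}, every DMC therefore satisfies
\[
\frac1{2\Lambda(\Er)}\le\frac1{2\Lambda(\El)}\le E^*_-\le E^*_+\le\frac1{\Lambda(\Eu)}\le\frac1{\Lambda(\Esp)}.
\]
The leftmost term is positive. The rightmost term is finite if $W$ has no zero entry and $g>0$, and the optimal error probability is then $\exp(-\Theta(n\rho_n))$.
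\item If $\El=\Eu$, then \eqref{eq:sandwich} determines the constant within a factor of two. If in addition $W$ has a zero entry, it determines the constant exactly.
\item For the binary erasure channel with erasure probability $p\in(0,1)$, costs $0$ and $1$, and $0<\Gamma<\frac12$, part (b) reads
\[
\frac1{E^*}=\ln\frac{1-\Gamma}{\Gamma}\int_0^\Gamma\frac{\rmd s}{\varrho(s)\,s(1-s)\ln^2\frac{1-s}{s}},
\]
where $\varrho(s)>0$ solves $-\ln(p+(1-p)2^{-\varrho})=\varrho(1-p)h(s)$.
\item The threshold $\alpha F$ in part (c) is not optimized, but some restriction is necessary. On the BSC, $\nu$ has a positive density and $\psi_{\Esp}(r)\to\infty$ as $r\to\bar C$. Thus $\Lambda(\Eu)>g/F$ when $\Gamma$ is close to $\frac12$, and \eqref{eq:bsc} fails there.
\end{itemize}
\end{remark}

\section{Achievability Proof}\label{sec:ach}
Our constructions use randomness shared by the two terminals, which is removed as follows. Suppose a random code has mean total cost at most $n\Gamma-1$ and mean error probability $\eps$. By Markov's inequality, a realization satisfies \eqref{eq:cost} with probability at least $1/(n\Gamma)$. Therefore
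\begin{equation}
\text{some realization satisfies \eqref{eq:cost} and has error probability at most }n\Gamma\eps.\label{eq:derand}
\end{equation}

We need four lemmas. The first is the source of the linear law.

\begin{lemma}\label{lem:steer}
Let $\Gamma$ be regular. There are $\theta,K>0$ with the following property. For $n\ge2$, $M\ge1$ and $z\in\mathbb R$, put $\Delta=K(\ln n+z^2/n)$. Then there is a random feedback encoder with length $n$ and $M$ messages such that
\begin{align}
\bbE\sum_{t=1}^nc(X_t)&\le n\Gamma+(z+\Delta)/\lambda,\label{eq:steercost}\\
\bbP(G>L)&\le\big(Me^{-nC-z+\Delta}/L\big)^{\theta},\qquad L=1,2,\dots\label{eq:steerrank}
\end{align}
Here $G$ is the rank of the transmitted message when the messages are ordered by decreasing likelihood, with ties broken by index.
\end{lemma}
\begin{IEEEproof}
The proof is in Appendix~\ref{app:steer}.
\end{IEEEproof}

\begin{lemma}\label{lem:alarm}
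Let $r\in[0,\bar C]$, $\delta\in(0,1)$ and $0<J'<J$. For all large $b$ there is a random block code of length $b$, with $\lfloor e^{(1-\delta)br}\rfloor$ data messages and one \emph{alarm} message, that has two properties.
\begin{itemize}
\item If a uniformly chosen data message is sent, the mean cost is at most $b(\gamma(r)+\delta)$, and the decoder returns that message with probability $1-o(1)$ as $b\to\infty$.
\item If the alarm is sent, the decoder fails to declare an alarm with probability at most $e^{-bJ'}$.
\end{itemize}
\end{lemma}
\begin{IEEEproof}
The proof is in Appendix~\ref{app:alarm}.
\end{IEEEproof}

Call a schedule $k$ \emph{safe} if $m\,\El(R)\ge1$ whenever $0<mR<k(m)$. Informally, if time and information are measured in units of $\ell$, an unconstrained code can at any moment deliver the unsent information with error probability about $e^{-\ell}$.

\begin{lemma}\label{lem:sched}
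Let $\Gamma$ be regular. Then $k(m)=\max_{0\le r\le C}[rm-\psi_{\El}(r)]$ is a safe schedule on $[0,\infty)$ with $k'\le C$, and
\begin{equation}
\int_0^\infty\phi(k'(m))\,\rmd m=\Lambda(\El).\label{eq:schedloss}
\end{equation}
\end{lemma}
\begin{IEEEproof}
The proof is in Appendix~\ref{app:sched}.
\end{IEEEproof}

\begin{lemma}\label{lem:bsc}
Consider the BSC, with $\alpha$ as in \eqref{eq:alpha}. For every finite message set with positive weights $v=(v_j)$ and every length $m$, there is a feedback code whose conditional error probabilities $\eps_j$ satisfy
\begin{equation}
\sum_jv_j\eps_j\le9^{1/\alpha}\|v\|_\alpha\,e^{-mF}.
\end{equation}
The code can be chosen so that one prescribed message always sends the letter $0$.
\end{lemma}
\begin{IEEEproof}
The proof is in Appendix~\ref{app:bsc}.
\end{IEEEproof}

\begin{remark}
The achievability of $F$ at zero rate is classical, as is the use of fractional powers of the likelihoods~\cite{Ber,Zig}. We prove Lemma~\ref{lem:bsc} because we need the full exponent $F$ for arbitrary weights on exponentially many messages.
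\end{remark}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:linear}]
Apply Lemma~\ref{lem:steer} with $M=\lceil e^{n(C-\rho)}\rceil$ and $z=-2K\ln n$, and decode to the message of rank one. For large $n$ we have $z+\Delta\le-\lambda$, so the mean total cost is at most $n\Gamma-1$. By \eqref{eq:steerrank} with $L=1$, the mean error probability is at most $n^{O(1)}e^{-\theta n\rho}$, uniformly in $\rho$. Now use \eqref{eq:derand}. Enlarging $K_0$ makes the bound trivial for the finitely many remaining values of $n$.
\end{IEEEproof}

\begin{proposition}\label{prop:ach}
Under the hypotheses of Theorem~\ref{thm:const}, $E^*_-\ge1/(\Lambda(\El)+g/J)$.
\end{proposition}
\begin{IEEEproof}
Fix $a>\Lambda(\El)+g/J$ and put $\ell=n\rho_n/a$. By \eqref{eq:rho}, $\ln n=o(\ell)$ and $\ell=o(n)$. It suffices to build $(n,C-\rho_n,\Gamma)$ codes with error probability at most $e^{-(1-o(1))\ell}$.

Choose $0<J'<J$ with $\Lambda(\El)+g/J'<a$, and choose $R_1\in(C,\bar C)$. Take $m_*$ so large that $m_1=m_*-1/J'-2$ satisfies
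\begin{equation}
m_1R_1>m_*C+1/\theta,\qquad m_1\El(R_1)>1.\label{eq:mstar}
\end{equation}
For an integer $N>m_*$ to be fixed later, set
\[
\delta=m_*/N,\qquad b=\lfloor\delta\ell\rfloor,\qquad w=\lceil1/(\delta J')\rceil,\qquad L_0=\lceil e^{\ell/\theta}\rceil .
\]
The numbers $N$, $\delta$ and $w$ do not depend on $n$. Let $k$ be the schedule of Lemma~\ref{lem:sched}, extended by zero to negative arguments. For $1\le i\le N$, define
\begin{equation}
r_i=\frac{k((i-w-1)\delta)-k((i-w-2)\delta)}{\delta},\qquad M_i=\lfloor e^{(1-\delta)br_i}\rfloor .\label{eq:ri}
\end{equation}
Thus $r_i=0$ and $M_i=1$ for $i\le w+1$. Further, put
\begin{equation}
n_1=n-Nb,\qquad z=\lambda b\sum_{i=1}^N\big(\Gamma-\gamma(r_i)-2\delta\big),\qquad M_{N+1}=\big\lfloor e^{n_1C+z-\Delta}/n\big\rfloor,\label{eq:z}
\end{equation}
where $\Delta=K(\ln n_1+z^2/n_1)$. Since $z=O(\ell)$, we have $\Delta=o(\ell)$. The message consists of independent uniform parts $\msg_i\in\{1,\dots,M_i\}$, $1\le i\le N+1$.

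\emph{1) Encoding:} The blocks are numbered $N+1,N,\dots,1$ in order of transmission and use independent shared randomness.
\begin{itemize}
\item \emph{Phase 1:} Block $N+1$ has length $n_1$ and carries $\msg_{N+1}$ with the encoder of Lemma~\ref{lem:steer}. The receiver tentatively accepts the message of rank one.
\item \emph{Phase 2:} Block $i\le N$ has length $b$ and uses the code of Lemma~\ref{lem:alarm} with $r=r_i$. The encoder knows all earlier tentative decisions through feedback. It sends $\msg_i$ if they are all correct, and the alarm otherwise.
\item \emph{Rescue:} If the receiver declares an alarm in block $j$, Phase 2 ends. The remaining $(j-1)b$ channel uses carry all $\msg_i$ with $i\le\min\{j+w,N\}$. If $j+w>N$, they also carry $\min\{G,L_0\}$. For this we use an optimal feedback code without a cost constraint. Its messages are randomly permuted, so that they all have the same error probability.
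\end{itemize}

\emph{2) Decoding:} The receiver takes the parts covered by a rescue from the rescue code, recovering $\msg_{N+1}$ from its rank. For all other parts it keeps the tentative decisions.

\emph{3) Moderate Deviations Analysis:} We first bound the error probability. By \eqref{eq:steerrank} and \eqref{eq:z},
\begin{equation}
\bbP(G>1)\le n^{-\theta},\qquad\bbP(G>L_0)\le e^{-\ell}.\label{eq:G}
\end{equation}
Suppose a wrong tentative decision is not covered by a rescue. Then neither is the first wrong decision, made in block $i$ say. Here $i\ge w+2$, because later blocks have a single data message. The alarms in blocks $i-1,\dots,i-w$ must all have been missed. This has probability at most $e^{-wbJ'}\le e^{-(1-o(1))\ell}$.

Next consider a rescue after block $j$ with $j+w\le N$, and put $m=(j-1)\delta$. The sum of the rates in \eqref{eq:ri} telescopes, so
\[
\sum_{i\le j+w}\ln M_i\le(1-\delta)\,b\,k(m)/\delta .
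\]
If $k(m)=0$, there is nothing to send. Otherwise the rescue code has length $(1-o(1))m\ell$ and rate at most $(1-\delta)k(m)/m$. Since $k$ is safe, it errs with probability at most $e^{-(1-o(1))\ell}$.

If $j+w>N$, then for large $n$ the rescue has at least $m_1\ell$ channel uses for at most $(m_*C+1/\theta)\ell+1$ nats. By \eqref{eq:mstar}, it errs with probability at most $e^{-\ell}$. Altogether, the mean error probability is at most $e^{-(1-o(1))\ell}$.

We turn to the cost. By \eqref{eq:G} and Lemma~\ref{lem:alarm}, the probability that any alarm is sent or declared is $o(1)$. On that event the additional cost is at most $Nbc_{\max}=O(\ell)$. Hence, for large $n$, the mean total cost is at most
\[
n_1\Gamma+\frac{z+\Delta}{\lambda}+b\sum_{i=1}^N(\gamma(r_i)+\delta)+o(\ell)=n\Gamma-\delta Nb+o(\ell)\le n\Gamma-1 .
\]

Finally, let $M=\prod_iM_i$. From \eqref{eq:z} and the definition of $\phi$,
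\begin{align}
nC-\ln M&\le NbC-z-(1-\delta)b\sum_{i=1}^Nr_i+o(\ell)\\
&\le b\sum_{i=1}^N\phi(r_i)+\delta Nb(2\lambda+C)+o(\ell)\\
&\le\ell\,\big[\Lambda(\El)+(w+1)\delta g+\delta m_*(2\lambda+C)+o(1)\big].\label{eq:loss}
\end{align}
In \eqref{eq:loss} we used $\phi(0)=g$ for $i\le w+1$. For the other blocks we used Jensen's inequality for the nonnegative convex function $\phi$, followed by \eqref{eq:schedloss}. Since $(w+1)\delta\le1/J'+2\delta$, we can fix $N$ so that the bracket is eventually less than $a$. The rate is then at least $C-\rho_n$. Applying \eqref{eq:derand} multiplies the error probability by $e^{o(\ell)}$.
\end{IEEEproof}

On the BSC, the term $g/J$ can be removed by letting the amount of retransmitted data depend on where the first error occurred.

\begin{proposition}\label{prop:bsc}
Under the hypotheses of Theorem~\ref{thm:const}(c), $E^*_-\ge F/g$.
\end{proposition}
\begin{IEEEproof}
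Fix $a>g/F$ and put $\ell=n\rho_n/a$. For the BSC, $J=-\ln(2\sqrt{pq})>F$, so we may take $J'=F$. Fix $m_*>1/(\alpha^2\theta F)$, and define $N,\delta,b,L_0$ as in the previous proof. Put
\[
m_0=\lceil\ell/F\rceil,\qquad n_1=n-Nb-m_0,\qquad z=\lambda(m_0\Gamma-2\delta Nb).
\]

\emph{1) Encoding:} Run Phases 1 and 2 with these parameters, with $r_i=C$ for all $i\le N$, and with the message sizes given by the formulas in \eqref{eq:ri} and \eqref{eq:z}. Let $j$ be the block in which an alarm is first declared, with $j=0$ if there is none. Let $i>j$ be the first block with a wrong tentative decision, with $i=j$ if there is none.

The \emph{residual message} consists of $i$, the parts $\msg_{\min\{i,N\}},\dots,\msg_1$, and also $\min\{G,L_0\}$ if $i=N+1$. Give each residual message the weight
\[
v^{(j)}(\cdot)=\bbP(\text{the alarm index is }j\text{ and this residual message occurs}).
\]
Send the residual message in all the remaining channel uses, with the code of Lemma~\ref{lem:bsc} for the positive entries of $v^{(j)}$. When $j=0$, the single residual message with $i=0$ is the one that sends only zeros.

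\emph{2) Decoding:} The receiver decodes the residual message and overwrites the corresponding tentative decisions.

\emph{3) Moderate Deviations Analysis:} Fix $j$. Let $S_i$ be the number of residual messages with index $i$, and let $P_i$ be their total weight. If $i>j$, then $i-j-1$ alarms were missed. Hence $P_i\le e^{-(i-j-1)bF}$, and this bound is trivial for $i=j$. H\"older's inequality, applied for each index $i$, gives
\[
\|v^{(j)}\|_\alpha\le(N+2)^{1/\alpha}\max_iP_iS_i^{1/\alpha-1}.
\]
At least $m_0+(j-1)b$ channel uses remain. For $i\le N$ we have $S_i\le e^{ibC}\le e^{ib\alpha F}$, so
\[
P_iS_i^{1/\alpha-1}e^{-(m_0+(j-1)b)F}\le\exp(-\ell+2bF-\alpha ibF).
\]
For $i=N+1$ the same bound holds with an extra factor $L_0^{1/\alpha}$. For large $n$ this factor is less than $e^{\alpha NbF}$, by the choice of $m_*$. Summing the bound of Lemma~\ref{lem:bsc} over $j$ and adding $\bbP(G>L_0)$, the mean error probability is at most $e^{-(1-2F\delta-o(1))\ell}$.

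With probability $1-o(1)$ we have $i=j=0$, and then the last $m_0$ inputs are free. The mean total cost is therefore at most $n\Gamma-\delta Nb+o(\ell)$. Moreover,
\[
nC-\ln M\le m_0C+\delta NbC-z+o(\ell)\le\ell\,\big[g/F+\delta m_*(2\lambda+C)+o(1)\big],
\]
which is eventually less than $a\ell$ if $\delta$ is small. By \eqref{eq:derand}, $E^*_-\ge(1-2F\delta)/a$. Let $\delta\to0$ and then $a\downarrow g/F$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of the direct part of Theorem~\ref{thm:all}]
Let $k$ satisfy \eqref{eq:all}. Put $\ell=nE$, $m_*=1/E$ and $\tilde k(m)=k(Em)/E$. By (F3), $\tilde k$ is a safe schedule on $[0,m_*]$. The channel has a zero entry, so $J'$ may be any positive number.

Use the construction of Proposition~\ref{prop:ach} with the schedule $\tilde k$, but without Phase 1 and without the rank $G$. The $n-Nb$ spare channel uses carry a free letter. Regularity of $\Gamma$ is then not needed, and safety covers every rescue. Hence the mean error probability is at most $e^{-(1-o(1))nE}$.

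By Jensen's inequality for $\gamma$, the mean total cost is at most $n(\Gamma+\delta)+o(n)$. By \eqref{eq:ri} and the Lipschitz property of $\tilde k$,
\[
\ln M\ge(1-\delta)\,\ell\,\big[\tilde k(m_*)-\bar C(1/J'+2\delta)\big]-o(n),\qquad\text{where }\ell\,\tilde k(m_*)\ge nR .
\]
Apply \eqref{eq:derand} with budget $\Gamma+2\delta$, and let $\delta\to0$ and $J'\to\infty$.
\end{IEEEproof}

\section{Converse Proof}\label{sec:conv}
A reliable code cannot leave much uncertainty to be resolved in its last channel uses. It must therefore slow down before the deadline, and \eqref{eq:phi} measures what this costs. The next lemma makes the first statement precise.

\begin{lemma}\label{lem:list}
Consider a feedback code with length $n$, $M$ messages and error probability $\eps$. For $1\le m\le n$ and $R>0$ with $\eps^*(m,R)>0$,
\begin{equation}
H(\msg|Y^{n-m})\le mR+2\ln2+\frac{\eps}{\eps^*(m,R)}\ln M.\label{eq:list}
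\end{equation}
\end{lemma}
\begin{IEEEproof}
The proof is in Appendix~\ref{app:list}.
\end{IEEEproof}

For a given code, put $I_t=I(\msg;Y_t|Y^{t-1})$. The channel is memoryless, so $I_t\le I(X_t;Y_t)\le\bar C$. Together with the chain rule and Fano's inequality, this gives
\begin{equation}
\gamma(I_t)\le\bbE c(X_t),\qquad\sum_{t>n-m}I_t\le H(\msg|Y^{n-m}),\qquad\sum_{t=1}^nI_t\ge(1-\eps)\ln M-\ln2 .\label{eq:basic}
\end{equation}
In particular, $\ln M=O(n)$ whenever $\eps\le\frac12$.

\begin{proposition}\label{prop:conv}
Under the hypotheses of Theorem~\ref{thm:const}, $E^*_+\le1/\Lambda(\Eu)$.
\end{proposition}
\begin{IEEEproof}
Let $0<a<E^*_+$ and put $\ell=an\rho_n$. Along a subsequence there are $(n,C-\rho_n,\Gamma)$ codes with $\eps\le e^{-\ell}$. We take all limits along this subsequence. By \eqref{eq:rho}, $\eps\ln M\to0$. Using $C=g+\lambda\Gamma$, then \eqref{eq:cost}, \eqref{eq:basic} and \eqref{eq:phi}, we obtain
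\begin{equation}
n\rho_n+O(1)\ \ge\ nC-\sum_{t=1}^nI_t\ \ge\ \sum_{t=1}^n\phi(I_t)\ \ge\ \int\sum_{t=1}^n(s-I_t)^+\,\nu(\rmd s).\label{eq:conv1}
\end{equation}

Fix $s\in(0,C)$. Take any $R\in(0,s]$ with $\Eu(R)<\infty$ and any $0<\mu<1/\Eu(R)$. Put $m=\lceil\mu\ell\rceil$, so that $m\to\infty$ and eventually $m\le n$. By the definition of $\Eu$,
\[
\frac{\eps}{\eps^*(m,R)}\le\exp\big(-(1-\mu\Eu(R)-o(1))\,\ell\big).
\]
Since $\ln n=o(\ell)$, the last term of \eqref{eq:list} tends to zero. Consequently
\[
\sum_{t=1}^n(s-I_t)^+\ \ge\ ms-H(\msg|Y^{n-m})\ \ge\ \mu\ell\,(s-R)-O(1).
\]
The left side is also nonnegative. Taking the supremum over $\mu$ and $R$ yields
\[
\liminf\frac1\ell\sum_{t=1}^n(s-I_t)^+\ge\psi_{\Eu}(s).
\]
Divide \eqref{eq:conv1} by $\ell$ and apply Fatou's lemma. This gives $1/a\ge\Lambda(\Eu)$, as required.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:const}]
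Part (a) combines Propositions~\ref{prop:ach} and~\ref{prop:conv}. In part (b) we have $J=\infty$, and (F2) and (F3) give $\Lambda(\El)=\Lambda(\Eu)=\Lambda(\Esp)$. In part (c), (F4) gives $\psi_{\Eu}(r)\ge r/F$ and hence $\Lambda(\Eu)\ge g/F$. Propositions~\ref{prop:bsc} and~\ref{prop:conv} then give $E^*=F/g$. Finally, $g=D(W_0\|Q^*)=d(p\|p+(1-2p)\Gamma)$ by \eqref{eq:kkt}.
\end{IEEEproof}

\begin{IEEEproof}[Proof of the converse part of Theorem~\ref{thm:all}]
If $(R,E,\Gamma)$ is achievable, there are $(n,R-o(1),\Gamma+o(1))$ codes with $\eps\le e^{-n(E-o(1))}$. Let $k_n$ be the piecewise linear schedule on $[0,1]$ with $k_n(j/n)=\frac1n\sum_{t>n-j}I_t$. By the Arzel\`a--Ascoli theorem, a subsequence converges uniformly to a schedule $k$. By \eqref{eq:basic}, $k(1)\ge R$ and $\int_0^1\gamma(k_n')\le\Gamma+o(1)$.

Split $[0,1]$ into $N$ equal intervals. Applying Jensen's inequality on each and letting $n\to\infty$ gives
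\[
\frac1N\sum_{i=1}^N\gamma\Big(N\big[k(\tfrac iN)-k(\tfrac{i-1}N)\big]\Big)\le\Gamma .
\]
Letting $N\to\infty$, bounded convergence gives $\int_0^1\gamma(k')\le\Gamma$.

If $m\in(0,1]$ and $m\Eu(R'')<E$, then Lemma~\ref{lem:list} with length $\lceil mn\rceil$, together with \eqref{eq:basic}, gives $k(m)\le mR''$. Now suppose $0<mR'<k(m)$, and pick $R''\ne R_\infty$ strictly between $R'$ and $k(m)/m$. By (F2), $m\Esp(R')\ge m\Esp(R'')\ge m\Eu(R'')\ge E$. This proves \eqref{eq:all}.
\end{IEEEproof}

\appendices
\section{Proof of Lemma~\ref{lem:steer}}\label{app:steer}
\emph{Step 1: The input process.} Let $\chi(x)=(c(x)-\Gamma)/(2c_{\max})$, so that $|\chi|\le\frac12$ and $\bbE_{P^*}\chi=0$. For $u\in[-1,1]$, define the distribution
\[
P_u(x)=P^*(x)\,(1-u\chi(x)).
\]
For pairs with $P^*(x)W(y|x)>0$, put $\xi(x,y)=\ln\frac{W(y|x)}{Q^*(y)}-C$, and let $A>0$ bound $|\xi|$. The equality case of \eqref{eq:kkt} shows that, for $X\sim P_u$,
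\begin{equation}
\bbE\,\xi(X,Y)=\lambda\,\bbE[c(X)-\Gamma]=-\beta u,\qquad\text{where }\beta=\frac{\lambda\Var_{P^*}(c)}{2c_{\max}}>0.\label{eq:drift}
\end{equation}
Write $\xi_t=\xi(X_t,Y_t)$ and define
\[
Z_t=-z+\sum_{i=1}^t\xi_i,\qquad a_t=1+\frac\beta2(n-t),\qquad u_t=\frac{Z_t}{\sqrt{Z_t^2+a_t^2}} .
\]
Given $(X^t,Y^t)$, draw $X_{t+1}$ from $P_{u_t}$. Let $S=\sum_{t=0}^{n-1}u_t^2$.

\emph{Step 2: An exponential moment.} Let $f(x,a)=\sqrt{x^2+a^2}-a$. Its gradient at $(Z_t,a_t)$ is $(u_t,\sqrt{1-u_t^2}-1)$, and its Hessian at $(x,a)$ has norm at most $1/a$. Since $1-\sqrt{1-u^2}\le u^2$, Taylor's formula gives
\[
f(Z_{t+1},a_{t+1})-f(Z_t,a_t)\le u_t\xi_{t+1}+\frac\beta2u_t^2+\frac{A^2+\beta^2/4}{2a_{t+1}} .
\]
By \eqref{eq:drift}, $\eta_{t+1}=\xi_{t+1}+\beta u_t$ is a martingale difference. We sum over $t$, using $f(Z_0,a_0)\le z^2/(\beta n)$, $f(Z_n,1)\ge|Z_n|-1$ and $\sum_t1/a_t=O(\ln n)$. This yields
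\[
|Z_n|+\frac\beta4S\le\sum_{t=0}^{n-1}u_t\eta_{t+1}-\frac\beta4S+\Delta_1,\qquad\Delta_1=K_1(\ln n+z^2/n),
\]
where $K_1$ depends only on $A$ and $\beta$. Put $\sigma=\beta/(2A^2)$. By Hoeffding's lemma, the conditional expectation of $e^{\sigma u_t\eta_{t+1}}$ given $(X^t,Y^t)$ is at most $e^{\sigma^2A^2u_t^2/2}=e^{\sigma\beta u_t^2/4}$. Therefore
\begin{equation}
\bbE\exp\big(\sigma(|Z_n|+\beta S/4)\big)\le e^{\sigma\Delta_1}.\label{eq:mgf}
\end{equation}
Let $\theta=\min\{1/4,\sigma/2,\sigma\beta/4\}$. Jensen's inequality and \eqref{eq:mgf} give
\begin{equation}
\bbE|Z_n|\le\Delta_1,\qquad\bbE e^{2\theta|Z_n|}\le e^{2\theta\Delta_1},\qquad\bbE e^{\theta S}\le e^{4\theta\Delta_1/\beta}.\label{eq:moments}
\end{equation}
Set $K=(1+1/\beta)K_1$. By \eqref{eq:drift}, $\lambda\,\bbE\sum_t(c(X_t)-\Gamma)=z+\bbE Z_n\le z+\Delta$. This is \eqref{eq:steercost}.

\emph{Step 3: The information density.} Let $\bbE^*$ denote expectation under the i.i.d.\ law $(P^*\times W)^n$. The law of $(X^n,Y^n)$ has density $\Pi=\prod_{t=1}^n(1-u_{t-1}\chi(X_t))$ with respect to this law. Hence
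\[
T:=\frac{P_{Y^n}(Y^n)}{\prod_tQ^*(Y_t)}=\bbE^*[\Pi\,|\,Y^n].
\]
Since $4\theta\le1$, concavity gives
\[
\bbE_{P_u}(1-u\chi)^{4\theta}\le(1+u^2\bbE_{P^*}\chi^2)^{4\theta}\le e^{\theta u^2},
\]
and so $\bbE[\Pi^{4\theta}e^{-\theta S}]\le1$. By the conditional Jensen inequality and the Cauchy--Schwarz inequality,
\begin{equation}
\bbE T^{2\theta}=\bbE^*T^{1+2\theta}\le\bbE^*\Pi^{1+2\theta}=\bbE\Pi^{2\theta}\le(\bbE e^{\theta S})^{1/2}.\label{eq:T}
\end{equation}
The information density is
\[
\imath=\ln\frac{\prod_tW(Y_t|X_t)}{P_{Y^n}(Y^n)}=nC+z+Z_n-\ln T .
\]
Using the Cauchy--Schwarz inequality again, with \eqref{eq:moments} and \eqref{eq:T},
\begin{equation}
\bbE e^{-\theta(\imath-nC-z)}\le(\bbE e^{2\theta|Z_n|})^{1/2}(\bbE e^{\theta S})^{1/4}\le e^{\theta\Delta}.\label{eq:imgf}
\end{equation}

\emph{Step 4: The code.} Give each message an independent random seed. The seed is used to sample that message's inputs by the rule of Step 1, from its own past inputs and the past outputs. After a history of zero likelihood, the inputs are arbitrary. For fixed $y^n$, the likelihood of a message, averaged over its seed, is
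\[
\sum_{x^n}\prod_{t=1}^nP_{u_{t-1}}(x_t)W(y_t|x_t)=P_{Y^n}(y^n).
\]
The seeds of the wrong messages are independent of $Y^n$ and of the true seed. Given $Y^n$ and the true seed, Markov's inequality therefore shows that on average at most $Me^{-\imath}$ wrong messages are at least as likely as the true one. The event $G>L$ requires $L$ such messages. Thus
\[
\bbP(G>L)\le\bbE\min\{1,Me^{-\imath}/L\}\le(M/L)^\theta\,\bbE e^{-\theta\imath},
\]
and \eqref{eq:imgf} gives \eqref{eq:steerrank}.

\section{Proof of Lemma~\ref{lem:alarm}}\label{app:alarm}
Perturb a distribution attaining $\gamma(r)$ to a distribution $P$ of full support with $\bbE_Pc\le\gamma(r)+\delta$ and, if $r>0$, with $I(P,W)>(1-\delta)r$. Draw the data codewords i.i.d.\ from $P$. Choose a letter $x_{\rm a}$ with $D(PW\|W_{x_{\rm a}})\ge J$, and let the alarm codeword repeat $x_{\rm a}$.

Fix $J''\in(J',J)$. By lower semicontinuity, $D(\cdot\|W_{x_{\rm a}})>J''$ on some neighborhood of $PW$. The decoder declares an alarm if the empirical distribution of the output lies outside this neighborhood. Otherwise it decodes the data by maximum likelihood.

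When data are sent, the outputs are i.i.d.\ with law $PW$ under the ensemble. The first property follows from the law of large numbers and the random coding theorem. When the alarm is sent, the method of types bounds the probability of missing it by $(b+1)^{|\mathcal Y|}e^{-bJ''}$. This is at most $e^{-bJ'}$ for large $b$.

\section{Proof of Lemma~\ref{lem:sched}}\label{app:sched}
Write $\psi=\psi_{\El}$. On $[0,C]$ we have $\psi(r)=\sup_{0<R\le C}(r-R)^+/\El(R)$. By (F1), $\psi$ is convex, nondecreasing and Lipschitz, with $\psi(0)=0$. Hence $k$ is convex, $k(0)=0$ and $0\le k'\le C$.

To check safety, let $0<mR<k(m)$, and let $r$ attain the maximum that defines $k(m)$. Then $R<r$, and
\[
mR<rm-\psi(r)\le rm-\frac{r-R}{\El(R)} .
\]
This rearranges to $m\,\El(R)>1$.

Now let $s\in(0,C)$. Since $k'$ is nondecreasing,
\[
\int_0^\infty(s-k'(m))^+\,\rmd m=\sup_{m\ge0}\,[sm-k(m)]=\psi(s).
\]
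For the last equality, note that $sm-k(m)\le\psi(s)$ for all $m$, with equality when $m$ is a subgradient of $\psi$ at $s$. Integrating against $\nu$ and using \eqref{eq:phi} and Tonelli's theorem gives \eqref{eq:schedloss}.

\section{Proof of Lemma~\ref{lem:bsc}}\label{app:bsc}
Add two dummy messages of weight $\max_jv_j$. After each channel use, multiply the weight of each message by the probability of the observed output given that message's input. At the end, decode to a message of largest weight. At each time, label the messages so that the current weights satisfy $v_1\ge v_2\ge\cdots$. The weighted error to be bounded is then at most $\sum_{y^m}\sum_{j\ge2}v_j(y^m)$.

Put $\omega_j=v_j^\alpha$ and define the potential
\[
\Phi(v)=e_3(\omega)^{1/(3\alpha)},\qquad e_3(\omega)=\sum_{i<j<l}\omega_i\omega_j\omega_l .
\]
Its initial value is at most $3^{1/\alpha}$ times the $\alpha$-norm of the original weights.

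\emph{Step 1: The encoder.} Let $\mathcal T$ be a random set of three messages, drawn with probability proportional to $\prod_{j\in\mathcal T}\omega_j$, and let $\pi_j=\bbP(j\in\mathcal T)$. Then $1\ge\pi_1\ge\pi_2\ge\cdots$ and $\sum_j\pi_j=3$. Let $l\ge3$ be the smallest index with
\[
\mu:=\pi_2+\dots+\pi_l\ge6/5 .
\]
Messages $2,\dots,l$ send the letter $1$, and the others send $0$.

Let $\zeta=|\mathcal T\cap\{2,\dots,l\}|$, which has mean $\mu$. If $l=3$, then $0\le\zeta\le2$, so $\Var\,\zeta\le\mu(2-\mu)\le6(\mu-1)(2-\mu)$. If $l>3$, then $\pi_l\le\pi_3<3/5$, so $\mu<9/5$ and $(\mu-1)(2-\mu)\ge4/25$. In that case $\Var\,\zeta\le\mu(3-\mu)=2+(\mu-1)(2-\mu)$. In both cases,
\begin{equation}
6/5\le\mu\le2,\qquad\Var\,\zeta\le14(\mu-1)(2-\mu).\label{eq:var}
\end{equation}

\emph{Step 2: The potential contracts.} Let $v^{(0)}$ and $v^{(1)}$ be the weights after the two possible outputs. The two ratios $\Phi(v^{(y)})/\Phi(v)$ equal
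\[
\sqrt{pq}\,\big(\bbE e^{\pm\alpha\kappa(\zeta-3/2)}\big)^{1/(3\alpha)} .
\]
We have $\alpha\kappa|\zeta-\mu|\le1$, and $e^x\le1+x+x^2$ for $|x|\le1$. With $\tau=|2\mu-3|\le1$, it follows that
\begin{equation}
\frac{\Phi(v^{(0)})+\Phi(v^{(1)})}{\Phi(v)}\le2\sqrt{pq}\,\cosh(\tau\kappa/6)\,\exp\Big(\frac{\alpha\kappa^2}3\Var\,\zeta\Big).\label{eq:step}
\end{equation}
Concavity gives $\tanh(sx)\ge s\tanh x$ for $s\in[0,1]$ and $x\ge0$. Also $1-\tau^2=4(\mu-1)(2-\mu)$. Hence, by \eqref{eq:alpha} and \eqref{eq:var},
\[
\ln\frac{\cosh(\kappa/6)}{\cosh(\tau\kappa/6)}=\int_\tau^1\frac\kappa6\tanh\frac{s\kappa}6\,\rmd s
\ge\frac\kappa3\tanh\Big(\frac\kappa6\Big)(\mu-1)(2-\mu)\ge\frac{\alpha\kappa^2}3\Var\,\zeta .
\]
So \eqref{eq:step} is at most $2\sqrt{pq}\cosh(\kappa/6)=e^{-F}$. By induction, $\sum_{y^m}\Phi(v(y^m))$ is at most $e^{-mF}$ times the initial potential.

\emph{Step 3: An invariant.} We claim that $v_3\ge(p/q)v_2$ at all times. This holds initially because of the dummy messages. Suppose it holds before a channel use, and keep the old labels.
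\begin{itemize}
\item Suppose messages 2 and 3 are multiplied by $q$. Only message 1 can then exceed $qv_2$, so the new second weight is at most $qv_2$. The new third weight is at least $\min\{pv_1,qv_3\}\ge pv_2$.
\item Suppose they are multiplied by $p$, so that message 1 stays first. If no message $j\ge4$ now exceeds $pv_2$, the second weight is $pv_2$ and the third is at least $pv_3$. Otherwise the second weight is at most $qv_2$ and the third is at least $pv_2$.
\end{itemize}
In each case the claim is preserved.

\emph{Step 4: The error probability.} Let $\Omega=\sum_{j\ge2}\omega_j$. Step 3 gives $\omega_3\ge e^{-\alpha\kappa}\omega_2\ge\omega_2/2$, and thus $\Omega-\omega_2\ge\Omega/3$. Choosing three distinct indices one after another shows that
\[
6e_3(\omega)\ge(\Omega+\omega_1)\,\Omega\,(\Omega-\omega_2)\ge\Omega^3/3 .
\]
Since $\alpha<1$, we get $\sum_{j\ge2}v_j\le\Omega^{1/\alpha}\le3^{1/\alpha}\Phi(v)$. Together with Step 2, this proves the stated bound.

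\emph{Step 5: A free message.} Let $j_0$ be the prescribed message, and let $f_t$ be the encoders just built. Both terminals compute $s_t=f_t(j_0,\tilde Y^{t-1})$ and $\tilde Y_t=Y_t\oplus s_t$. To convey message $j$, send $f_t(j,\tilde Y^{t-1})\oplus s_t$, and decode from $\tilde Y^m$. The noise is additive, so all conditional error probabilities are unchanged, and $j_0$ sends only zeros.

\section{Proof of Lemma~\ref{lem:list}}\label{app:list}
Put $L=\lceil e^{mR}\rceil$. Condition on $Y^{n-m}$, and order the messages so that their posterior probabilities satisfy $\pi_1\ge\dots\ge\pi_M$. For $1\le j\le\lfloor M/L\rfloor$, consider the messages of ranks $(j-1)L+1,\dots,jL$. On this group, the last $m$ channel uses form a feedback code with $L$ messages. The conditional error probabilities of the group therefore sum to at least $L\,\eps^*(m,R)$. Hence
\[
\bbP(\hat\msg\ne\msg\,|\,Y^{n-m})\ge\eps^*(m,R)\sum_{j=1}^{\lfloor M/L\rfloor}L\,\pi_{jL}\ge\eps^*(m,R)\sum_{i>L}\pi_i .
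\]
Taking expectations, the true message has rank above $L$ with probability at most $\eps/\eps^*(m,R)$. Conditioning on the indicator of this event gives
\[
H(\msg|Y^{n-m})\le\ln2+\ln L+\frac{\eps}{\eps^*(m,R)}\ln M .
\]
Since $\ln L\le mR+\ln2$, this proves \eqref{eq:list}.

\end{document}
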